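# The optimal rate of convergence of the joint distribution of statistics used in testing random number generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the joint distribution of any finite set of summing, long-block, short-block and quadratic statistics converges at the optimal rate $1/n$. The conditions involve only single statistics and pairs of statistics, and overlapping windows are allowed. The proof rests on a central limit theorem with error $O(1/n)$ for regions bounded by any number of quadrics of rank at least five, with no condition on their mutual position. It follows that a body bounded by such quadrics in $\mathbb R^d$, dilated by $t$, has lattice point remainder $O(t^{d-2})$. The condition on pairs cannot be dropped: two tests of NIST STS converge at the rate $1/n$ separately, but no faster than $n^{-1/2}$ jointly.

**Keywords:** joint distribution, NIST STS, TestU01, Berry–Esseen-type inequality, systems of quadratic forms, lattice points, two-level testing

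## 1. Introduction

A package such as NIST STS [1] or TestU01 [2] may apply many tests to one sequence $\varepsilon_1,\dots,\varepsilon_n$. The probability that a perfect generator passes all of them is determined by the joint distribution of their statistics. Savelov [3, 4] introduced four types of statistics, which cover many of these tests, and found their limit joint distribution. For three of the types he bounded the error of the limit approximation by $O(n^{-1/2})$, assuming that the summing and long-block statistics use windows of length one [4, Theorem 3]. The true order of the error matters in practice, since it limits how many repetitions of a battery can be compared with the limit law.

Much more is known for a single quadratic form of a sum of i.i.d. vectors. Bentkus and Götze [5] proved the rate $1/n$ in dimension at least nine. Götze and Zaitsev [6] reached dimension five, which is the smallest possible. The corresponding lattice point theorem for ellipsoids is due to Götze [7].

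These proofs use the characteristic function of the statistic. For $r$ statistics, that function involves every linear combination of the $r$ forms. In the related problem of systems of quadratic equations and inequalities, this leads to conditions that grow with $r$. Müller [8] requires every form in the pencil to have rank greater than $8r$, and Rydin Myerson [9] requires $9r$ variables and smoothness. A battery need not satisfy anything of this kind. Its tests share components, many have few degrees of freedom, and its acceptance region has edges and flat faces.

We show that **five degrees of freedom for each quadratic form suffice, however many forms there are**. Summing statistics, which have one degree of freedom, can be included under Cramér's condition or with a continuity correction. Theorem 1 states this for batteries, Theorem 2 is the underlying central limit theorem, and Theorem 3 shows that the result is sharp.

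The proof avoids the joint characteristic function. We cover space by balls whose radii are proportional to their distance from the edges of the region. On each ball the indicator of the region is a linear combination of the indicators of the individual constraints, so the tests decouple. Uniform bounds on the separate balls are too weak to be summed. The missing factor comes from averaging along the edges, which have codimension two, while the resonances of a form of rank five lie near subspaces of codimension five.

Several tools are borrowed. Lemma 2 adapts the argument of [5, 6], which combines Götze's symmetrization [11] with an estimate of Götze and Margulis [10]. The conditional form of Cramér's condition comes from Götze and Hipp [12], and the recursion in Lemma 4 follows Heinrich [13]. Dyadic decompositions of sharp cutoffs are familiar in the study of theta sums; see, for example, [15].

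## 2. Basic definitions

We assume the hypothesis $H_0$: the variables $\varepsilon_1,\varepsilon_2,\dots$ are i.i.d. with values in a measurable space $\mathfrak X$. All parameters of the statistics are fixed, and $n\to\infty$. For a bounded measurable $f:\mathfrak X^m\to\mathbb R$ put
$$f_j=f(\varepsilon_j,\dots,\varepsilon_{j+m-1}),\qquad \sigma^2=\lim n^{-1}\operatorname{Var}(f_1+\dots+f_n).$$
We assume $\sigma>0$ whenever we divide by it.

**Definition 1** ([4]). A *summing* statistic and a *long-block* statistic have, respectively, the forms
$$\frac{\sum_{j=1}^{n-m+1}(f_j-\mathbf Ef_1)}{\sigma\sqrt{n-m+1}},\qquad \sum_{k=1}^{N_{lb}}\Bigg(\frac{\sum_{j=L(k-1)+1}^{Lk-m+1}(f_j-\mathbf Ef_1)}{\sigma\sqrt L}\Bigg)^2,\quad L=[n/N_{lb}].$$
A *short-block* statistic is Pearson's statistic with $K_{sb}+1$ cells of positive probability, computed from the $[n/L_{sb}]$ consecutive disjoint blocks of length $L_{sb}$. A *quadratic* statistic is a non-negative definite quadratic form in several summing statistics.

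In a quadratic statistic we also allow cyclic sums $n^{-1/2}\sum_{j=1}^n(f_j-\mathbf Ef_1)$, with indices taken modulo $n$.

Consider statistics $T_1,\dots,T_r$ of these types. Collect all their normalized sums, including the normalized cell frequencies, in one vector $Z_n$. Then $|T_i|=q_i(Z_n)$, where $q_i$ is the modulus of a coordinate if $T_i$ is summing, and a non-negative quadratic form otherwise. The vector $Z_n$ converges in distribution to a centred Gaussian vector $G$, supported on a subspace $V$. Thus $(q_1(G),\dots,q_r(G))$ has the limit law of $(|T_1|,\dots,|T_r|)$, described in [4, Corollary 2]. For a non-summing $T_i$, the rank of $q_i$ on $V$ is its *number of degrees of freedom*.

For a summing statistic and $k\ge m$ put
$$\varphi_k(s)=\mathbf E\,\big|\mathbf E\big(e^{is(f_1+\dots+f_k)}\mid \varepsilon_j,\ j\notin[m,k]\big)\big|.$$
For $m=k=1$ this is the modulus of the characteristic function of $f_1$.

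**Definition 2.** A summing statistic is of *Cramér type* if $\limsup_{s\to\infty}\varphi_k(s)<1$ for some $k$. It is *lattice with span $\lambda$* if $f$ takes values in a translate of $\lambda\mathbb Z$ and, for some $k$, $\varphi_k(s)<1$ for $0<s<2\pi/\lambda$.

**Definition 3.** A summing statistic is *regular* if it is of Cramér type or lattice. A statistic of the other three types is *regular* if it has at least five degrees of freedom.

A lattice statistic takes values in an arithmetic progression with difference $\lambda_n=\lambda/(\sigma\sqrt{n-m+1})$. Its *corrected threshold* $\bar u$ is $\lambda_n/2$ times the number of points of this progression in $[-u,u]$. For all other statistics put $\bar u=u$.

## 3. Examples of regular statistics

**Example 1.** Long-block and short-block statistics have $N_{lb}$ and $K_{sb}$ degrees of freedom. Hence the NIST Frequency Test within a Block is regular when it uses at least five blocks. So are the Non-overlapping Template Matching Test ($N_{lb}=8$) and, with exact cell probabilities, the longest run test with $K_{sb}=5$ or $6$ and the Linear Complexity Test ($K_{sb}=6$).

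**Example 2.** The overlapping serial statistic for words of length $m$ over $b$ letters is a non-negative form in cyclic sums. It has $b^m-b^{m-1}$ degrees of freedom [4].

**Example 3.** The Monobit statistic is lattice with span $1$.

**Example 4.** Let $\varepsilon_j$ be uniform on $[0,1]$ and $f(\theta_1,\dots,\theta_m)=\theta_1\theta_m$ with $m\ge2$, as in the test svaria_SampleCorr. Given the other variables, $f_1+\dots+f_m$ equals $\varepsilon_m(\varepsilon_1+\varepsilon_{2m-1})$ plus a constant. So $\varphi_m(s)\to0$, and the statistic is of Cramér type.

## 4. Main results

### 4.1. The joint distribution of statistics of four types

**Theorem 1.** *Let $T_1,\dots,T_r$ be regular, and suppose that the limit law of every pair $(T_i,T_j)$, $i\ne j$, has a bounded density. Then*
$$\sup_{u_1,\dots,u_r\ge0}\Big|\mathbf P\big(|T_i|\le u_i,\ 1\le i\le r\big)-\mathbf P\big(q_i(G)\le\bar u_i,\ 1\le i\le r\big)\Big|=O(1/n).\tag{1}$$

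The limit law of the whole vector may be singular. By the next lemma, the condition on pairs can fail only if two tests nearly duplicate each other.

**Lemma 1.** *The limit law of a pair of regular statistics has a bounded density in each of the following cases:*

*(a) both are summing, and their limit correlation is not $\pm1$;*

*(b) exactly one is summing;*

*(c) neither is summing, and $q_i-\lambda q_j$ has rank at least $3$ on $V$ for every $\lambda>0$.*

Condition (c) holds, in particular, if the numbers of degrees of freedom differ by at least three. For instance, (1) holds for the Monobit Test together with the longest run test (5 degrees of freedom), a template test (8), the serial statistic with $m=5$ (16), and the block frequency test with 100 blocks.

**Corollary 1.** *Under the conditions of Theorem 1, divide $[0,\infty)^r$ by finitely many fixed thresholds into boxes of positive limit probability. Apply the battery to $M$ independent sequences, and count the vectors $(|T_1|,\dots,|T_r|)$ in each box. The law of the counts is within $O(\sqrt M/n)$, in total variation, of the multinomial law given by the approximation in (1).*

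So a second-level test based on these counts is asymptotically valid for $M=o(n^2)$. An error bound of order $n^{-1/2}$ justifies only $M=o(n)$.

### 4.2. Regions bounded by quadrics and hyperplanes

Let $\omega_1,\dots,\omega_{n+1}$ be independent random elements, not necessarily identically distributed. Let $X_j\in\mathbb R^d$ be a function of $(\omega_j,\omega_{j+1})$, and put $S=n^{-1/2}\sum_{j=1}^nX_j$. Assume that, for some $A\ge1$,
$$\mathbf EX_j=0,\qquad \mathbf E|X_j|^4\le A,\qquad \Sigma:=\operatorname{cov}S\ge A^{-1}I.\tag{2}$$
Let $\Psi$ be the Edgeworth measure, whose Fourier transform is $e^{-\langle\Sigma\xi,\xi\rangle/2}\big(1+\frac16\mathbf E\langle i\xi,S\rangle^3\big)$. The pairing $\langle\cdot,\cdot\rangle$ is bilinear throughout. Put
$$\mathcal D(\xi)=\frac1n\sum_{j=1}^{n-1}\Big(1-\mathbf E\big|\mathbf E\big(e^{i\langle\xi,X_j+X_{j+1}\rangle}\mid\omega_j,\omega_{j+2}\big)\big|\Big).$$

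A real polynomial $P$ is *admissible* if it has one of the following types. The constant $u$ is arbitrary in types Q and C.

- **Type Q.** $P(x)=\langle Qx,x\rangle+\langle b,x\rangle-u$, where $Q$ is symmetric, $\|Q\|\le A$, $|b|\le A$, and at least five eigenvalues of $Q$ have modulus at least $1/A$.
- **Type C.** $P(x)=\langle\ell,x\rangle-u$, where $1/A\le|\ell|\le A$ and $\mathcal D(s\ell)\ge\min(1,s^2)/A$ for all real $s$.
- **Type L.** As in type C, but the bound on $\mathcal D$ is required only for $|s|\le4$, and $\sqrt n\,P(S)\in\mathbb Z+\frac12$ almost surely.

A set is *generated by* $P_1,\dots,P_r$ if it is obtained from the sets $\{P_i\le0\}$ by unions, intersections and complements.

**Theorem 2.** *Assume (2). Let $K$ be generated by $r$ admissible polynomials, and let $w\ge0$ be a bounded smooth function with bounded derivatives of every order. Then*
$$\Big|\mathbf E\,w(S)\mathbf 1_K(S)-\int_Kw\,d\Psi\Big|\le\frac{C(d,r,A,w)}n.$$
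*In particular, if $K=-K$, then $\mathbf P(S\in K)$ differs from the $\mathcal N(0,\Sigma)$-measure of $K$ by at most $C(d,r,A)/n$.*

The quadrics may be indefinite, degenerate, tangent, or arbitrarily close to one another. For one nondegenerate form and i.i.d. summands, Theorem 2 gives the finite-dimensional rate of [6], without the explicit constant obtained there.

**Corollary 2.** *Let a bounded set $K\subset\mathbb R^d$ be generated by finitely many real polynomials of degree two whose quadratic parts have rank at least five. Then*
$$\#(tK\cap\mathbb Z^d)=t^d\operatorname{vol}K+O(t^{d-2}),\qquad t\ge1.$$

This extends the bound $O(t^{d-2})$ of [7] from one ellipsoid to, for example, all finite unions and intersections of ellipsoids in dimension $d\ge5$.

### 4.3. Sharpness

**Theorem 3.** *Let $\varepsilon_j$ be fair bits. The following statements hold with some $c>0$.*

*(a) For the block frequency statistic, the left side of (1) is at least $c/n$ for all large $n$. With four blocks it is at least $cn^{-1}\log\log n$ for infinitely many $n$.*

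*(b) For the Monobit statistic with $u$ in place of $\bar u$, it is at least $cn^{-1/2}$.*

*(c) Let $T_1,T_2$ be the NIST template statistics with eight blocks for the words $000000001$ and $100000000$. Each satisfies (1) separately. For the pair, the left side of (1) is at least $cn^{-1/2}$ for all large $n$.*

Parts (a) and (b) are classical lattice effects. Asymptotic linear dependence among the NIST template counts was noticed by Iwasaki [17]; part (c) shows its effect on the rate.

## 5. Proofs

Put $h=n^{-1/2}$; we may assume that $n$ is large. In Subsections 5.1–5.3 we assume $d\ge2$, adding an independent coordinate if necessary. There the constants $c,C$, and those implied by $\ll$, depend only on $d,r,A,w$ and on the constants in the stated hypotheses. A *$\delta$-bump* is a smooth function $\chi\ge0$ supported in a ball of radius $\delta$, whose derivatives of each order $k\ge0$ are $O_k(\delta^{-k})$.

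### 5.1. Decoupling the constraints

Fix $c_0,c_1>0$ and a smooth even $\psi:\mathbb R^d\to[0,1]$ that equals $1$ for $|\xi|\le c_0$ and $0$ for $|\xi|\ge2c_0$. For a finite positive measure $\mu$ define $\mu_0$ and $\nu$ by
$$\widehat{\mu_0}(\xi)=\psi(h\xi)\widehat\mu(\xi),\qquad\nu=\mu-\mu_0.$$

**Proposition 1.** *Let $K$ be generated by pairwise non-proportional polynomials $P_1,\dots,P_r$, each labelled Q, C or L. Suppose that their leading parts $Q$ or $\ell$ satisfy the norm and eigenvalue bounds of Subsection 4.2. Let $w$ be a $1$-bump supported in a unit ball $\mathcal B$, and let $|\nabla P_i|\le B$ on $\mathcal B$, where $B\ge1$. Assume the following.*

*(A1) $\int_{|\xi-\xi_0|\le1/h}|\widehat\mu(\xi)|\,d\xi\ll1$ for every $\xi_0$.*

*(A2) If $P$ has the same quadratic part as some $P_i$ of type Q, $h\le\delta\le1$, $\chi$ is a $\delta$-bump, and $h/\delta\le a\le1$, then*
$$\int_{a/h^2}^{2a/h^2}\Big|\int\chi e^{itP}d\mu\Big|\frac{dt}t\ll\delta^{d-2}h^2a^{1/4}.$$

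*(A3) For each linear $P_i$ with gradient $\ell$, we have $|\widehat\nu(\xi)|\ll h^{d+6}$ whenever $|h\xi-s\ell|\le c_1$. Here $s$ is any real number for type C, and $|s|\le4$ for type L.*

*(A4) The density $\phi_0$ of $\mu_0$ satisfies $|\nabla\phi_0|\ll1$.*

*Let $\mathcal N$ be the set where some $P_i$ of type L takes a value outside $h(\mathbb Z+\frac12)$. Then*
$$\Big|\int_Kw\,d\nu\Big|\ll B^{d+1}h^2+\mu(\mathcal B\cap\mathcal N).$$

**Proof.** We have $|\widehat\nu|\le|\widehat\mu|$. Condition (A1) gives $|\phi_0|\ll1$ and
$$\mu(\text{a ball of radius }\delta)\ll\delta^d,\qquad\delta\ge h.\tag{3}$$
For (3), majorize the indicator of the ball by a function with spectrum in $\{|\xi|\le1/\delta\}$.

*Step 1. The edges.* Put $\Gamma_i=\{P_i=0\}$. For type Q, let $\Pi_i$ be the orthogonal projection onto five eigenvectors whose eigenvalues have modulus at least $1/A$. The set $L_i=\{\Pi_i\nabla P_i=0\}$ is an affine subspace of codimension five, and $|\nabla P_i(x)|\ge(2/A)\operatorname{dist}(x,L_i)$.

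Let $E$ be the union of all the $L_i$ and all the $\Gamma_i\cap\Gamma_j$ with $i\ne j$. The $P_i$ are irreducible, since they are linear or have rank at least three. They are also non-proportional. So $E$ is an algebraic set of bounded degree and dimension at most $d-2$. Wongkew's theorem [14] states that, for such a set and $\delta\le\rho$, in any ball of radius $\rho$,
$$\operatorname{vol}\{x:\operatorname{dist}(x,E)\le\delta\}\ll\delta^2\rho^{d-2}.\tag{4}$$
The constant depends only on $d$ and the degree.

Put $\Delta(x)=\min(1,\operatorname{dist}(x,E))$ and fix a small $\kappa=\kappa(A)>0$. Take a Whitney covering by balls $U$ with centres $x_U\in\mathcal B$ and dyadic radii $\delta\in(\kappa\Delta(x_U)/2,\kappa\Delta(x_U)]$. Keep only the balls with $\delta\ge h$. We may arrange that the centres in the family $\mathcal U_\delta$ of balls of radius $\delta$ are $\delta/2$-separated. The associated $\delta$-bumps $\eta_U$ have sum at most $1$, and the sum equals $1$ on $\mathcal B\cap\{\Delta\ge Ch\}$. Put $\chi_U=w\eta_U$.

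By (3) and (4), the set $\mathcal B\cap\{\Delta<Ch\}$ has mass $O(h^2)$ for both $\mu$ and $|\mu_0|$. It therefore suffices to estimate $\sum_U\int_K\chi_Ud\nu$.

By (4), a ball of radius $\rho\ge\delta$ contains $O((\rho/\delta)^{d-2})$ centres from $\mathcal U_\delta$. (For $\delta>\kappa/2$ this is trivial.) In particular, $\#\mathcal U_\delta\ll\delta^{2-d}$. Let $L$ be an affine subspace of codimension five, and let $s\ge\delta$. The number of centres in that ball lying within distance $s$ of $L$ is
$$\ll(s/\rho)^3(\rho/\delta)^{d-2}.\tag{5}$$
Indeed, for $s\le\rho$ the relevant set is covered by $O((\rho/s)^{d-5})$ balls of radius $s$, and for $s>\rho$ the bound is trivial.

*Step 2. The indicator is additive on each ball.* For $z\in\Gamma_i\setminus E$, no other $P_j$ vanishes at $z$. So near $z$ we have $\mathbf 1_K=\text{const}+e_i(z)\mathbf 1_{\{P_i\le0\}}$, where $e_i(z)\in\{0,\pm1\}$ is locally constant on $\Gamma_i\setminus E$.

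Suppose that $\Gamma_i$ meets the doubled ball $2U$. If $\kappa$ is small, then $5U$ misses $E$, and on $5U$ the gradient of $P_i$ differs from $\nabla P_i(x_U)$ by at most $|\nabla P_i(x_U)|/10$. Consider the cylinder centred at $x_U$ with axis $\nabla P_i(x_U)$, radius $2\delta$ and half-height $4\delta$. In it $P_i$ is monotone along the axis and has opposite signs on the two bases. So the part of $\Gamma_i$ in the cylinder is a connected graph, and $e_i(z)$ takes a single value $e_{iU}$ on $\Gamma_i\cap2U$. If $\Gamma_i$ misses $2U$, put $e_{iU}=0$.

The function $\mathbf 1_K-\sum_ie_{iU}\mathbf 1_{\{P_i\le0\}}$ is locally constant on $U$, hence constant. Thus
$$\mathbf 1_K=e_{0U}+\sum_{i=1}^re_{iU}\mathbf 1_{\{P_i\le0\}}\quad\text{on }U,\qquad|e_{0U}|\le r+1.\tag{6}$$

Write $R=\delta/h$. Call a contribution from $\mathcal U_\delta$ *acceptable* if it is $\ll B^{d+1}h^2(R^{-1/4}+\delta^{1/8})$. Acceptable contributions sum over dyadic $\delta\in[h,1]$ to $O(B^{d+1}h^2)$. A bound $O(B\delta^dR^{-3})$ for each ball is acceptable, since $\delta^2R^{-3}=h^2/R$.

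The function $\widehat\nu$ vanishes for $|\xi|\le c_0/h$. Hence (A1) and the decay of $\widehat\chi_U$ give $\int\chi_Ud\nu\ll\delta^dR^{-6}$, which disposes of the terms $e_{0U}$. From now on fix $i$, write $P=P_i$, and consider only balls with $e_{iU}\ne0$.

*Step 3. Low frequencies.* Put
$$\theta_U=\nabla P(x_U),\qquad g_U=|\theta_U|,\qquad I_U(t)=\int\chi_Ue^{itP}d\nu.$$
By Fourier inversion,
$$|I_U(t)|\le\delta^d\int|\widehat\nu(\xi)|\,\big|J_U\big(t\delta^2,\delta(\xi-t\theta_U)\big)\big|\,d\xi,\tag{7}$$
where
$$J_U(\lambda,\eta)=\int\chi_U(x_U+\delta y)\,e^{i\lambda\langle Qy,y\rangle-i\langle\eta,y\rangle}dy$$
and $Q=0$ for linear $P$. Integration by parts gives, for every $k$,
$$|J_U(\lambda,\eta)|\ll_k(1+|\eta|)^{-k}\qquad\text{if }|\eta|\ge4\|Q\|\lambda.\tag{8}$$

Put $\tau=\min(\delta^{1/2}h^{-2},R^2/h)$. Let $t_0=\tau$ for type C, $t_0=4/h$ for type L, and $t_0=c_2/(Bh)$ for type Q, where $c_2$ is small. We claim that
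$$|I_U(t)|+\frac{|I_U'(t)|}{g_U\delta}\ll\delta^dR^{-6},\qquad0\le t\le t_0.\tag{9}$$
For type Q, on the support of $\widehat\nu$ we have $\delta|\xi-t\theta_U|\ge\delta|\xi|/2\ge c_0R/2$, while $t\delta^2\le c_2R$. So (8) applies, and we sum (A1) over balls of radius $1/h$. For linear $P$, use (A3) where $|\xi-t\ell|\le c_1/h$, and use (8) and (A1) elsewhere. The derivative is treated in the same way, because $\chi_UP/(g_U\delta)$ satisfies the derivative bounds of a $\delta$-bump. This proves (9). Note that $g_U\delta t_0\ll R^3$ for all three types.

*Step 4. Type L.* Choose a smooth even function $k$ supported in $[-4,4]$ with $\sum_{j\in\mathbb Z}k(s+2\pi j)=1$. Put
$$H(y)=\frac12-\frac1{4\pi}\int k(s)\frac{\sin sy}{\sin(s/2)}\,ds.$$
For $y\in\mathbb Z+\frac12$ the fraction is a Dirichlet kernel up to sign, so $H(y)=\mathbf 1_{\{y\le0\}}$. Moreover, $H$ is the convolution of $\mathbf 1_{(-\infty,0]}$ with the even Schwartz function whose Fourier transform is $k(s)(s/2)/\sin(s/2)$. Hence $D=H-\mathbf 1_{(-\infty,0]}$ is odd (away from $0$) and rapidly decreasing.

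Since $I_U(0)$ is real, (9) gives $\int\chi_UH(P/h)\,d\nu\ll\delta^dR^{-3}$, which is acceptable. It remains to estimate $\int e\,w\,D(P/h)\,d\nu$, where $e=\sum_Ue_{iU}\eta_U$. The part coming from $\mu$ is $O(\mu(\mathcal B\cap\mathcal N))$.

For the part coming from $\mu_0$, let $z(x)$ be the orthogonal projection of $x$ onto $\Gamma_i$. Suppose that $x\in\mathcal B$ and $\Delta(x)\ge C(h+|P(x)|)$. Then $z(x)\in2U$ for every $U$ containing $x$, so $e(x)=e_i(z(x))$. Put $e_i=0$ on $E$. By (4) and the decay of $D$, replacing $e(x)$ by $e_i(z(x))$ costs
$$\ll\sum_{j\ge0}(2^jh)^22^{-3j}\ll h^2.$$
After this replacement, integrate along the normals to $\Gamma_i$. Since $D$ is odd and $w\phi_0$ is Lipschitz, the result is $O(h^2)$. This finishes type L.

*Step 5. Smoothing for types C and Q.* We use Esseen's inequality [16, Chapter V]. If $F_1$ is bounded and nondecreasing, $F_2$ has bounded variation and a bounded derivative, and they agree at $\pm\infty$, then
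$$\sup|F_1-F_2|\ll\frac{\sup|F_2'|}\tau+\int_0^\tau\big|\widehat{dF_1}(t)-\widehat{dF_2}(t)\big|\frac{dt}t.$$
Let $dF_1$ be the image of $\chi_U\mu$ under $P$. Let $dF_2$ be the image of $\chi_U\mu_0$ plus $I_U(0)$ times the law $\mathcal N(0,g_U^2\delta^2)$. Then $|F_2'|\ll\delta^{d-1}/g_U$. By (9), the range $t\le t_0$ and all terms containing $I_U(0)$ contribute $O(B\delta^dR^{-3})$. Therefore
$$\Big|\int_{\{P\le0\}}\chi_Ud\nu\Big|\ll B\delta^dR^{-3}+\frac{\delta^{d-1}}{g_U\tau}+\int_{t_0}^\tau|I_U(t)|\frac{dt}t.\tag{10}$$
We have $\sum_{\mathcal U_\delta}1/g_U\ll\delta^{2-d}$. This is immediate for linear $P$, and for type Q it follows from (5) with $L=L_i$, $\rho=1$ and dyadic $s$. So the middle terms of (10) sum to $O(\delta/\tau)=O(h^2(\delta^{1/2}+R^{-1}))$, which is acceptable. This finishes type C, where $t_0=\tau$.

*Step 6. Middle frequencies for type Q.* Let $t_0\le t\le1/(\delta h)$. Put
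$$\rho=\frac1{th},\qquad\Omega=\frac1\delta+t\delta.$$
Then $\delta\le\rho\ll B$ and $\Omega h\le2$. Fresnel integration in five eigendirections gives $|J_U(\lambda,\eta)|\ll(1+\lambda)^{-5/2}$. Together with (8), this bounds the factor $|J_U|$ in (7) by
$$C(\delta\Omega)^{-5/2}\big(1+|\xi-t\theta_U|/\Omega\big)^{-d-5}.$$

Consider the centres in a ball of radius $\rho$ about a point $y$. They satisfy $|t\theta_U-t\nabla P(y)|\le2A/h$. Let $L_\xi=\{x:t\,\Pi_i\nabla P(x)=\Pi_i\xi\}$, an affine subspace of codimension five. Then $1+|\xi-t\theta_U|/\Omega$ dominates, up to a constant, each of
$$1+h|\xi-t\nabla P(y)|\qquad\text{and}\qquad1+\frac{\operatorname{dist}(x_U,L_\xi)}{\Omega/t}.$$
Use the first quantity for $d+1$ powers and the second for the remaining four. We have $\Omega/t\ge\delta$ and $(\Omega/t)/\rho=\Omega h$. So (5) shows that the sum of $|J_U|$ over these centres is
$$\ll(\delta\Omega)^{-5/2}(\Omega h)^3(\rho/\delta)^{d-2}\big(1+h|\xi-t\nabla P(y)|\big)^{-d-1}.$$
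By (A1), the integral of the last factor against $|\widehat\nu|$ is $O(1)$. By (4) and $\rho\ll B$, all the centres are covered by $O(B^d\rho^{2-d})$ balls of radius $\rho$. Hence
$$\sum_{\mathcal U_\delta}|I_U(t)|\ll B^d\delta^2(\delta\Omega)^{-5/2}(\Omega h)^3=B^d\delta^2R^{-5/2}(\Omega h)^{1/2}\ll B^dh^2R^{-1/2}.$$
Since $\log(\tau/t_0)\ll\log(2BR)$, the contribution of this range to (10) is acceptable.

*Step 7. High frequencies for type Q.* Let $1/(\delta h)\le t\le\tau$. The measure $\mu_0$ is the convolution of $\mu$ with a function of bounded $L^1$-norm. So (A2) holds for $\mu_0$, and hence for $\nu$. Sum it over $a=2^jh/\delta\le\delta^{1/2}$, $j\ge0$, and over $\mathcal U_\delta$. The result is $O(h^2\delta^{1/8})$, which is acceptable. $\square$

### 5.2. Sums of random signs

For a lattice $\Lambda\subset\mathbb R^5\times\mathbb R^5$, let $\mathfrak a(\Lambda)$ be the maximum of $1$ and the reciprocal covolumes of its sublattices of all ranks. Let $SL_2(\mathbb R)$ act on pairs $(x,y)\in\mathbb R^5\times\mathbb R^5$. Write $k_\theta$ for the rotations, $d_R(x,y)=(Rx,y/R)$, and $u_s(x,y)=(x+sy,y)$.

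We use the following theorem of Götze and Margulis ([6, Lemma 8.2]; see also [10]). For $\beta>2/5$, $R\ge1$ and every lattice $\Lambda$,
$$\int_0^{2\pi}\mathfrak a(d_Rk_\theta\Lambda)^\beta d\theta\ll_\beta R^{5\beta-2}\mathfrak a(\Lambda)^\beta.\tag{11}$$
The same bound holds for $\int_0^1\mathfrak a(d_Ru_s\Lambda)^\beta ds$, for all $R$ bounded below by a positive constant. Indeed, $u_s=b_sk_{\theta(s)}$ with $b_s$ lower triangular and $|\theta(s)|=\arctan s$. The matrices $d_Rb_sd_R^{-1}$ are bounded, and bounded elements of $SL_2(\mathbb R)$ change $\mathfrak a$ by bounded factors.

Call a basis of $\mathbb R^d$ *good* if its vectors have length at most $C$ and its determinant has modulus at least $c$. A *sign sum* over given vectors $v$ is $\sum\sigma_vv$, where the $\sigma_v$ are independent symmetric signs.

**Lemma 2.** *Let $N$ be even, let $Z$ be a sign sum over $2N$ good bases, and let $Q$ be as in type Q. Put*
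$$\Theta(\alpha)=\sup_\eta\big|\mathbf Ee^{i\alpha\langle QZ,Z\rangle+i\langle\eta,Z\rangle}\big|.$$
*If $N^{-1/2}\ll a\le1$, then $\int_a^{2a}\Theta(\alpha)^{9/10}\,d\alpha/\alpha\ll N^{-1}a^{1/4}$.*

**Proof.** Write $Z=Z_1+Z_2$, where $Z_1$ uses the bases with matrices $V_1,\dots,V_N$, and $Z_2$ those with matrices $W_1,\dots,W_N$. Let $\tilde Z$ be the difference of two independent copies of $Z_1$. By the Cauchy–Schwarz and Hölder inequalities,
$$\Theta^2\le\mathbf E\prod_{j=1}^N\prod_{l=1}^d\big|\cos\big(2\alpha(W_j^\top Q\tilde Z)_l\big)\big|\le\prod_{j=1}^N\Big(\mathbf E\prod_{l=1}^d\cos^N\big(2\alpha(W_j^\top Q\tilde Z)_l\big)\Big)^{1/N}.$$
The last expectation equals $\mathbf Ee^{2i\alpha\langle Q\tilde Z,W_j\zeta\rangle}$, where the coordinates of $\zeta\in\mathbb Z^d$ are independent sums of $N$ new signs. Average over $\tilde Z$ first, and apply Hölder's inequality again. This bounds $\Theta^2$ by the geometric mean of the $N^2$ numbers
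$$\vartheta_{kj}(\alpha)=\mathbf E\prod_{l=1}^d\cos^{2N}\big(2\alpha(V_k^\top QW_j\zeta)_l\big).$$
Hence $\Theta^{9/10}$ is at most the arithmetic mean of the $\vartheta_{kj}^{9/20}$. It suffices to treat one $\vartheta=\vartheta_{kj}$.

The fifth singular value of $V_k^\top QW_j$ is $\gg1$. So this matrix has a $5\times5$ submatrix $M$ with $\|M\|,\|M^{-1}\|\ll1$. Discard the other rows, and condition on the other coordinates of $\zeta$. Use the bounds $\mathbf P(\zeta_l=z)\ll N^{-1/2}e^{-cz^2/N}$ and $\cos^2y\le e^{-c\operatorname{dist}(y,\pi\mathbb Z)^2}$. With $\Lambda=\frac\pi2M^{-1}\mathbb Z^5\times\mathbb Z^5$, they give
$$\vartheta(\alpha)\ll N^{-5/2}\sup_{v_0}\sum_{v\in d_{\sqrt N}u_\alpha\Lambda}e^{-c|v+v_0|^2}\ll N^{-5/2}\,\mathfrak a(d_{\sqrt N}u_\alpha\Lambda).$$
Here the supremum is attained at $v_0=0$ by Poisson summation, and the last inequality follows from Minkowski's second theorem.

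Cover $[a,2a]$ by $O(1/a)$ intervals $[\alpha',\alpha'+a^2]$ with $\alpha'\in[a,2a]$. On each of them
$$d_{\sqrt N}u_{\alpha'+a^2s}\Lambda=d_{a\sqrt N}u_s\Lambda',\qquad\Lambda'=d_{1/a}u_{\alpha'}\Lambda.$$
A vector of $\Lambda'$ has the form $((x+\alpha'z)/a,\,az)$ with $(x,z)\in\Lambda$. If its length is less than a small constant $\epsilon$, then $|x|<3\epsilon$, so $x=0$. Then $|z|<\epsilon$, so $z=0$. Thus $\Lambda'$ has no short nonzero vectors, and $\mathfrak a(\Lambda')\ll1$.

By (11) with $\beta=9/20$, the mean of $\vartheta^{9/20}$ over each interval is $\ll N^{-9/8}(a\sqrt N)^{1/4}=N^{-1}a^{1/4}$. $\square$

**Lemma 3.** *Let $S'$ be $h$ times a sign sum over $n_0$ good bases, where $cn\le n_0\le n$. For $|p|\le1$, the measure $\mu(dx)=e^{\langle p,x\rangle}\mathbf P(S'\in dx)$ satisfies (A1) and (A2).*

**Proof.** The identity $|\cosh(x+iy)|^2=\cosh^2x-\sin^2y$ gives
$$|\widehat\mu(\xi)|\ll\exp\Big(-\tfrac12\sum_v\sin^2\big(h\langle\xi,v\rangle\big)\Big).$$
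By Hölder's inequality, to prove (A1) it suffices to integrate $\exp\big(-\frac{n_0}2\sum_l\sin^2(h\langle\xi,v_l\rangle)\big)$ for a single good basis $(v_l)$. Over any ball of radius $1/h$ this integral is $\ll h^{-d}n_0^{-d/2}\ll1$.

For (A2), choose an even $N\asymp(\delta/h)^2$ with $2N\le n_0/2$. Write $S'=Y+hZ$, where $Z$ uses $2N$ of the bases. Let $x_0$ be the centre of $\chi$. Then
$$\big|\mathbf E\big(\chi(S')e^{\langle p,S'\rangle+itP(S')}\mid Y\big)\big|\ll e^{\langle p,x_0\rangle}\min\big(\Theta(th^2),\,e^{-c|Y-x_0|^2/\delta^2}\big).$$
The first bound follows by Fourier inversion of the bump $\chi(x)e^{\langle p,x-x_0\rangle}$, and the second from Hoeffding's inequality for $hZ$. The right side is
$$\ll\Theta(th^2)^{9/10}\,e^{\langle p,Y\rangle-c'|Y-x_0|^2/\delta^2}.$$
The tilted law of $Y$ satisfies (A1), and hence (3). So the last factor has expectation $O(\delta^d)$. Now apply Lemma 2. $\square$

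### 5.3. Proof of Theorem 2

**Lemma 4.** *Assume (2) and $|X_j|\le2\sqrt n$. Let $z=p+i\xi$.*

*(a) If $|p|\le2$ and $|z|\le c\sqrt n$, then*
$$\mathbf Ee^{\langle z,S\rangle}=\exp\Big(\tfrac12\langle\Sigma z,z\rangle+\tfrac16\mathbf E\langle z,S\rangle^3+O(h^2|z|^4)\Big),$$
*and the cubic term is $O(h|z|^3)$.*

*(b) If $|p|\le1$, then $|\mathbf Ee^{\langle z,S\rangle}|\ll\exp(-n\mathcal D(h\xi)/8+C\sqrt n)$ for all $\xi$.*

**Proof.** (a) Put $y_j=e^{h\langle z,X_j\rangle}-1$, so that $\|y_j\|_2\le\epsilon:=Ch|z|$. Let $F_k(\lambda)=\mathbf E\prod_{j\le k}(1+\lambda y_j)$, with $F_0=F_{-1}=1$. Expanding according to the final run of selected indices gives
$$F_k=F_{k-1}+\sum_{l=1}^k\lambda^l\,\mathbf E(y_{k-l+1}\cdots y_k)\,F_{k-l-1}.$$
The Cauchy–Schwarz inequality, applied to the odd and the even indices, gives $|\mathbf E(y_{k-l+1}\cdots y_k)|\le\epsilon^l$. By induction, $|F_k/F_{k-1}-1|\le\frac12$ for complex $|\lambda|\le1/(6\epsilon)$. So $\log F_n$ is analytic and bounded by $n$ in this disc. For $\epsilon\le1/12$, Cauchy's estimates show that $\log F_n(1)$ equals the sum of the coefficients of $\lambda,\lambda^2,\lambda^3$, up to $O(n\epsilon^4)$.

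By the recursion, the corresponding coefficients of $\log(F_k/F_{k-1})$ are fixed polynomials in the means $\mathbf E(y_j\cdots y_{j'})$ with $k-2\le j\le j'\le k$. By (2), these means have bounded derivatives up to order four in the variable $hz$. Thus $\log F_n(1)$ is a cubic polynomial in $z$ plus $O(nh^4|z|^4)$, and its cubic term is $O(nh^3|z|^3)$. Letting $z\to0$ identifies this polynomial with the cumulant expansion.

(b) Choose a residue class of $j$ modulo $4$ that carries at least a quarter of the sum defining $\mathcal D(h\xi)$. Condition on all the $\omega$'s except the $\omega_{j+1}$ with $j$ in this class. Then
$$\big|\mathbf E(e^{\langle z,S\rangle}\mid\cdot)\big|=\mathbf E(e^{\langle p,S\rangle}\mid\cdot)\prod_j\pi_j,\qquad\pi_j=\frac{\big|\mathbf E(e^{h\langle z,X_j+X_{j+1}\rangle}\mid\omega_j,\omega_{j+2})\big|}{\mathbf E(e^{h\langle p,X_j+X_{j+1}\rangle}\mid\omega_j,\omega_{j+2})}.$$
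The $\pi_j$ are independent and lie in $[0,1]$, and $\mathbf E\pi_j$ differs by $O(h)$ from its value at $p=0$. Apply the Cauchy–Schwarz inequality and the bound $\mathbf Ee^{2\langle p,S\rangle}\ll1$ from (a). $\square$

*Reductions.* We may assume that the $P_i$ are pairwise non-proportional. Indeed, the case $r=1$, applied to $P_i$ and $-P_i$, gives $\mathbf P(P_i(S)=0)\ll1/n$, so repeated surfaces can be removed.

Replace $X_j$ by $X_j\mathbf 1_{\{|X_j|\le\sqrt n\}}$ and centre it. Outside an event of probability at most $A/n$, this shifts $S$ by a constant vector of length $O(1/n)$; shift $K$ and $w$ by the same vector. The second and third moments of $S$ change by $O(1/n)$, since each is a sum of $O(n)$ terms controlled by (2). So $\Psi$ changes by $O(1/n)$ in total variation. The function $\mathcal D$ also changes by $O(1/n)$. After enlarging $A$, we may therefore assume that $|X_j|\le2\sqrt n$, that the bounds on $\mathcal D$ hold up to $O(1/n)$, and that $\mathbf P(S\in\mathcal N)\ll1/n$.

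*Extraction of signs.* Fix a large integer $l$ and put $Y_i=\sum_{j=(i-1)l+1}^{il}X_j$ for $i\le[n/l]$. Call $\omega_{(i-1)l+1}$ and $\omega_{il+1}$ the ends of block $i$. Generate the interior of each block by drawing two independent samples and choosing between them with an independent sign $\sigma_i$. If $Y_i',Y_i''$ are the two resulting values, then
$$Y_i=\tfrac12(Y_i'+Y_i'')+\sigma_iv_i,\qquad v_i=\tfrac12(Y_i'-Y_i'').$$
Only the first and last summands contribute to the conditional mean of $Y_i$ given its ends. So for every unit vector $e$, if $l$ and then $n$ are large,
$$\sum_i\mathbf E\langle e,v_i\rangle^2=\tfrac n2\langle\Sigma e,e\rangle+O(n/l+l)\ge\frac n{4A}.$$
The fourth moments of the $v_i$ are bounded. So half of this lower bound survives if we keep only the terms with $|v_i|\le C$, for a large $C$. Apply Hoeffding's inequality to the entries of $v_iv_i^\top\mathbf 1_{\{|v_i|\le C\}}$, separately for odd and even $i$. We obtain an event $\mathcal G$, determined by the $v_i$ and of probability $1-O(e^{-cn})$, on which
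$$\sum_{|v_i|\le C}\langle e,v_i\rangle^2\ge\frac n{16A}\qquad\text{for all unit }e.$$
On $\mathcal G$, for every hyperplane through the origin, at least $cn$ of these vectors lie at distance at least $c$ from it. Choosing vectors one at a time, we find $n_0\gg n$ disjoint good bases among the $v_i$.

*Verification of (A1)–(A4).* For $|p|\le1$ put
$$\mu(dx)=e^{\langle p,x\rangle}\mathbf P(S\in dx,\ \mathcal G).$$
Condition on everything except the signs attached to the chosen bases. This exhibits $\mu$ as a mixture of translates of the measures in Lemma 3, with total weight at most $\mathbf Ee^{\langle p,S\rangle}\ll1$. So (A1) and (A2) hold.

By the Cauchy–Schwarz inequality, $\widehat\mu(\xi)=\mathbf Ee^{\langle p+i\xi,S\rangle}+O(e^{-cn})$. Choose $c_0$ small. By Lemma 4(a), for $|\xi|\le2c_0/h$ this differs from the Fourier transform of $e^{\langle p,x\rangle}\Psi$ by $O(h^2e^{-c|\xi|^2}+e^{-cn})$. The latter transform is $O(e^{-c|\xi|^2})$ everywhere. Fourier inversion gives (A4), and also
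$$\sup_x\Big|\phi_0(x)-e^{\langle p,x\rangle}\frac{d\Psi}{dx}(x)\Big|\ll h^2.\tag{12}$$

For (A3), let $|h\xi-s\ell|\le c_1\le c_0/2$ and $\widehat\nu(\xi)\ne0$. Then $|s\ell|\ge c_0/2$, so $\mathcal D(s\ell)\gg1$. The function $\mathcal D$ has a bounded Lipschitz constant, so $\mathcal D(h\xi)\gg1$ if $c_1$ is small. Lemma 4(b) now gives (A3).

*Summation over space.* Take a partition of unity by translates $\eta(x-y)$ of a $1$-bump centred at the origin, with $y$ running over a lattice. For each $y$ put $p=y/|y|$, with $p=0$ for $y=0$. The function $w_y(x)=w(x)\eta(x-y)e^{-\langle p,x-y\rangle}$ is a $1$-bump, and
$$\mathbf E\big(w(S)\eta(S-y)\mathbf 1_K(S);\ \mathcal G\big)=e^{-|y|}\int_Kw_y\,d\mu.$$
Apply Proposition 1 with $B\ll1+|y|$, and then (12). The last expression differs from $\int_Kw(x)\eta(x-y)\,d\Psi$ by
$$\ll e^{-|y|}(1+|y|)^{d+1}h^2+\mathbf P(S\in\mathcal N,\ |S-y|\le1).$$
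Summing over $y$ proves the main bound. For $w=1$ and $K=-K$, the odd part of $\Psi$ integrates to zero. $\square$

### 5.4. Proof of Theorem 1

*Separation of boundary terms.* Let $N$ be a common multiple of all the $N_{lb}$. Let $l$ be a common multiple of all the $L_{sb}$ that exceeds every window length and every number $k+m$ from Definition 2. Put $\omega_j=(\varepsilon_{l(j-1)+1},\dots,\varepsilon_{lj})$, and assign each summand of $Z_n$ to the group in which its window begins.

Apart from $O(1)$ exceptional indices, the groups form $N$ intervals $J_1,\dots,J_N$ of length $n/(lN)+O(1)$. On $J_k$, group $j$ contributes a fixed bounded centred function $G_k(\omega_j,\omega_{j+1})$. Put $\bar G_k(\omega)=\mathbf EG_k(\omega_1,\omega)$ and
$$F_k(\omega,\omega')=G_k(\omega,\omega')-\bar G_k(\omega')+\bar G_k(\omega).$$
The differences $G_k-F_k$ telescope, so
$$Z_n=hD_n\Big(\sum_{k=1}^N\sum_{j\in J_k}F_k(\omega_j,\omega_{j+1})+R_n\Big).$$
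Here $D_n=I+O(1/n)$ is a diagonal matrix that accounts for the normalizations. The vector $R_n$ is bounded and depends on only $O(1)$ of the $\omega_j$.

Each $F_k(\omega_j,\omega_{j+1})$ has mean zero given $\omega_{j+1},\omega_{j+2},\dots$, so these terms are uncorrelated. Hence $\operatorname{cov}G=(lN)^{-1}\sum_k\operatorname{cov}F_k$. In particular, every $F_k$ takes values in $V$ almost surely.

Condition on the groups that determine $R_n$; all bounds below are uniform in their values. After conditional centring,
$$Z_n=D_n(S+hb),\qquad|b|\ll1.$$
The vector $S\in V$ has the form of Subsection 4.2, once the sum is padded with zeros to $n$ terms. The conditioning affects only $O(1)$ terms, so $\operatorname{cov}S=\operatorname{cov}G+O(1/n)$. Thus (2) holds on $V$.

*Admissibility.* For a non-summing statistic, the polynomial $q_i(D_n(x+hb))-u_i$ on $V$ has type Q for large $n$.

For a summing statistic of Cramér type, $\varphi_k(s)<1$ for all $s\ne0$. Indeed, equality at $s$ would force equality at all integer multiples of $s$. For both kinds of regular summing statistic, the conditional law in the definition of $\varphi_k$ is nondegenerate with positive probability. Fatou's lemma then gives $1-\varphi_k(s)\gg s^2$ near zero. By continuity, $1-\varphi_k(s)\gg\min(1,s^2)$ for all $s$ in the Cramér case, and for $|s|\le4/\lambda$ in the lattice case.

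Conditioning on more variables increases the mean modulus of a conditional characteristic function. Since $l>k+m$, these bounds pass to $\mathcal D$. So a Cramér statistic gives two constraints of type C. For a lattice statistic, the event $|T_i|\le u_i$ coincides with $|T_i-c_i|\le\bar u_i$, where $c_i=O(h)$ and the points $c_i\pm\bar u_i$ lie midway between points of the progression. This gives two constraints of type L.

Let $K_n\subset V$ be the set defined by all these constraints. By Theorem 2, the conditional probability of acceptance is $\Psi(K_n)+O(h^2)$.

*Removal of the shifts.* Let $\phi$ be the density of $G$ on $V$, let $f_i$ be the indicator of $\{q_i\le\bar u_i\}$, and let $K_0=\{\prod_if_i=1\}$. It remains to prove that $\Psi(K_n)=\int_{K_0}\phi+O(h^2)$. Put
$$\gamma(dx)=e^{-c|x|^2}dx,\qquad\mathcal S_i(s)=\{x\in V:|q_i(x)-\bar u_i|\le Cs(1+|x|^2)\},$$
with $c$ small and $C$ large. We have
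$$\gamma(\mathcal S_i(s))\ll s,\qquad\gamma(\mathcal S_i(h)\cap\mathcal S_j(h))\ll h^2\quad(i\ne j).\tag{13}$$
Indeed, on $\{k\le|x|<k+1\}$ the measure $\gamma$ is at most $O(e^{-ck^2/2})$ times the law of a fixed multiple of $G$. By homogeneity and our assumptions, each $q_i$ and each pair $(q_i,q_j)$ has a bounded density under that law. Summing over $k$ gives (13).

There are bounded vectors $b_i\in V$ for which the $i$th constraint of $K_n$ reads
$$q_i(x+hb_i)+O\big(h^2(1+|x|^2)\big)\le\bar u_i.$$
This is clear for summing statistics. For a non-negative form, the linear functional $x\mapsto q_i(x,b)$ given by its bilinear form vanishes on the kernel of $q_i|_V$. It therefore equals $q_i(x,b_i)$ on $V$, with $b_i\in V$ depending linearly on $b$.

In particular, $K_n\triangle K_0\subset\bigcup_i\mathcal S_i(h)$. The odd part of $\Psi$ is bounded by $Ch\gamma$ and vanishes on the symmetric set $K_0$. By (13), it contributes $O(h^2)$ on $K_n$. The even part of $\Psi$ is within $O(h^2)$ of $\phi\,dx$ in total variation.

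Write $\Delta_ig(x)=g(x+hb_i)-g(x)$ and $W_i=\phi\prod_{j\ne i}f_j$. Since $|\Delta_if_i|\le\mathbf 1_{\mathcal S_i(h)}$, (13) gives
$$\Psi(K_n)=\int\phi\prod_i(f_i+\Delta_if_i)+O(h^2)=\int_{K_0}\phi+\sum_i\int W_i\,\Delta_if_i+O(h^2).$$
Both $f_i$ and $W_i$ are even, so
$$\int W_i\,\Delta_if_i=-\frac12\int\Delta_iW_i\,\Delta_if_i.$$
Finally, $|\Delta_iW_i|\ll e^{-c|x|^2}\big(h+\sum_{j\ne i}\mathbf 1_{\mathcal S_j(h)}\big)$. By (13), the last integral is $O(h^2)$. Averaging over the conditioning proves (1). $\square$

### 5.5. Proofs of Lemma 1 and the corollaries

**Proof of Lemma 1.** In case (a) the limit is a nondegenerate normal law.

In case (b), condition on the normal component. The other component becomes a noncentral Gaussian quadratic form of rank at least four. Its characteristic function is $O((1+|t|)^{-2})$ uniformly in the condition, so its conditional density is uniformly bounded.

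In case (c), diagonalize the two non-negative forms simultaneously on $V$, as $\sum_{l\le k}a_ly_l^2$ and $\sum_{l\le k}b_ly_l^2$, where $(a_l,b_l)\ne0$ and $k\ge5$. A fixed change of basis changes singular values by bounded factors. So the joint characteristic function is
$$\ll\prod_{l\le k}(1+|t_1a_l+t_2b_l|)^{-1/2}.$$
On any ray, at least three of these linear forms are nonzero. Take a narrow sector around the ray, with longitudinal coordinate $s$ and transverse coordinate $v$, $|v|\le cs$. There the product is $\ll(1+s)^{-3/2}(1+|v|)^{-1}$, which is integrable over the sector. Finitely many such sectors cover the plane, so the density is bounded. $\square$

**Proof of Corollary 1.** By (1) and inclusion–exclusion, the true and approximate probabilities of each box differ by $O(1/n)$. They are bounded away from zero for large $n$. The Kullback–Leibler divergence is therefore $O(n^{-2})$ for one sequence and $O(Mn^{-2})$ for $M$ sequences. Apply Pinsker's inequality. $\square$

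**Proof of Corollary 2.** Take $n=4\lceil t^2\rceil$, and let the $X_j$ be independent and uniform on $\{-1,1\}^d$. Then $\Psi$ is the standard Gaussian law, with density $\phi$. By Stirling's formula, $\mathbf P(S=x)=(2h)^d\phi(x)(1+O(h^2))$ for bounded $x\in2h\mathbb Z^d$.

Apply Theorem 2 to the set $2htK$, where $\frac12\le2ht\le1$, with a fixed $w$ equal to $1/\phi$ on a large ball. We get
$$(2h)^d\,\#(tK\cap\mathbb Z^d)=(2ht)^d\operatorname{vol}K+O(h^2).\qquad\square$$

### 5.6. Proof of Theorem 3

(a) Let $W_k$ be the number of ones in block $k$. Then $LT=\sum_k(2W_k-L)^2$ is an integer. Since $T$ converges in distribution, it has an atom of size $\gg1/n$, while its limit law is continuous.

For four blocks, let $M$ be the product of the first several odd primes, and take $L=2M$, $n=4L$. Each integer vector of squared length $M$ is a value of $(W_k-M)_{k\le4}$ with probability $\gg n^{-2}$. By the theorems of Jacobi and Mertens, there are $8\sum_{j\mid M}j\gg M\log\log M$ such vectors. This gives an atom of size $\gg n^{-1}\log\log n$.

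(b) The binomial law has atoms of size $\gg n^{-1/2}$.

(c) Both statistics are regular, so each satisfies (1). Let $W_k^{(1)},W_k^{(2)}$ count the two words in block $k$. Let $I_j$ be the indicator that the eight bits starting at position $j$ are all zero. The difference of the indicators of the two words at position $j$ is $I_j-I_{j+1}$. Therefore $b_k=W_k^{(1)}-W_k^{(2)}$ lies in $\{0,\pm1\}$ and depends only on the first and last eight bits of the block. So the limit law of $(T_1,T_2)$ is concentrated on the diagonal. The probability that $b=(b_1,\dots,b_8)$ is nonzero is a positive constant.

Condition on these boundary bits. We have $T_2=|Z|^2$ and $T_1=|Z+b/(\sigma\sqrt L)|^2$, where $Z\in\mathbb R^8$ has conditional mean $O(h)$ and covariance $I+O(h^2)$. For $b\ne0$, the set
$$\{z:|z|\le1<|z+b/(\sigma\sqrt L)|\}$$
has volume $\gg h$. Group the bits as in Subsection 5.4 and apply Theorem 2 to the centred vector $Z$. The conditional probability of this set is at least $ch-O(h^2)$. Consequently,
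$$\mathbf P(T_1\le1,\ T_2\le1)=\mathbf P(T_2\le1)-\mathbf P(T_2\le1<T_1)\le\mathbf P(\chi^2_8\le1)-cn^{-1/2}$$
for large $n$, whereas the limit probability is $\mathbf P(\chi_8^2\le1)$. $\square$
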